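\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ba{\mathbf{a}} \newcommand\be{\mathbf{e}} \newcommand\bn{\mathbf{n}}
\newcommand\bp{\mathbf{p}} \newcommand\bq{\mathbf{q}} \newcommand\bu{\mathbf{u}}
\newcommand\bw{\mathbf{w}} \newcommand\bx{\mathbf{x}} \newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}} \newcommand\bA{\mathbf{A}} \newcommand\bB{\mathbf{B}}
\newcommand\bI{\mathbf{I}} \newcommand\bL{\mathbf{L}} \newcommand\bM{\mathbf{M}}
\newcommand\bO{\mathbf{O}} \newcommand\bP{\mathbf{P}} \newcommand\bT{\mathbf{T}}
\newcommand\bU{\mathbf{U}} \newcommand\bW{\mathbf{W}} \newcommand\0{\mathbf{0}}
\newcommand\bxi{\boldsymbol{\xi}} \newcommand\bdelta{\boldsymbol{\delta}}
\newcommand\bLambda{\boldsymbol{\Lambda}} \newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\bPi{\boldsymbol{\Pi}} \newcommand\bSigma{\boldsymbol{\Sigma}}
\newcommand\cE{\mathcal{E}} \newcommand\cF{\mathcal{F}} \newcommand\cJ{\mathcal{J}}
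\newcommand\cS{\mathcal{S}} \newcommand\cT{\mathcal{T}} \newcommand\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Worst-Case Noise Amplification\\ in Online State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how strongly the order of asynchronous reports can amplify bounded noise in the proximal state estimator of Cavraro, Dall'Anese, Comden, and Bernstein. The sensors are scalar, have unit norm, and come from a fixed library. For schedules that halve the noiseless error every $\tau$ steps, the noise gain is at most of order $\sqrt\tau$. For all schedules, it is at most $2\sqrt N/v$, where $N$ is the state dimension and $v$ is the least volume spanned by independent sensors. The main result shows that typical libraries come close to both limits. Take any $N\times N$ sensor matrix of norm at most one, add a Gaussian perturbation of fixed size, and normalize the rows. With high probability, and for every inertia parameter, the worst-case gain grows as $\tau^{1/2-\eta}$, for any fixed $\eta>0$ and up to a factor polynomial in $N$, until it is exponential in $N$. The condition number is nevertheless at most $N^2$. Among square libraries with condition number at most $\kappa$, the largest exponential growth rate of the gain per dimension is $(1+o(1))(\kappa-1)^2/4$ as $\kappa\to1$.
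\end{abstract}

\section{Introduction}

The operator of a sensor network usually knows which sensors are installed, but has little control over the order in which they report. An estimator that processes each reading on arrival should therefore tolerate noise under every order. It is natural to expect this whenever the sensors, taken together, form a well-conditioned basis. This paper shows that the expectation fails for a standard estimator, and measures by how much.

We work with the model\footnote{\emph{Notation:} Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\bA$ has rows $\ba_j^\top$, and $\bA_\cS$ keeps the rows indexed by $\cS$. Their span is $\cF_\cS$. The orthogonal projector onto a subspace $\cF$ is $\bP_\cF$, and $\cond\bA=\|\bA\|\|\bA^{-1}\|$. Logarithms are natural.}
\begin{equation}
y(t)=\ba_{j(t)}^\top\bx(t)+n(t),\qquad |n(t)|\le\Delta_n ,
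\label{eq:model}
\end{equation}
where $\bx(t)\in\R^N$ is the state. The unit vectors $\ba_1,\dots,\ba_K$ form the \emph{library}, and the sequence $j(t)$ is the \emph{schedule}. Cavraro, Dall'Anese, Comden, and Bernstein~\cite{CDCB} proposed an online state estimator (OSE) that takes one proximal least-squares step per report, with inertia parameter $\gamma$. If every $\tau$ consecutive reports determine the state, the noise enters their error bound through the factor $\tau\Delta_n/\gamma$. Their experiments draw the reports at random from a Gaussian library. We ask how far the noise term can be reduced, and how such libraries behave when the order is not random.

For \eqref{eq:model}, the OSE is a relaxed Kaczmarz iteration. Under random orders, its convergence and its error on noisy data are controlled by a condition number~\cite{SV,Needell}. The effect of reordering on the convergence of complete sweeps is studied in~\cite{OZ}, and Meany~\cite{Meany} bounded the contraction of one sweep by a determinant. For arbitrary orders, Aharoni, Duchet, and Wajnryb~\cite{ADW} proved that successive projections onto finitely many hyperplanes stay bounded. Meshulam~\cite{Meshulam} gave a simpler proof with an explicit estimate. His theorem has recently been extended in several directions~\cite{BT1,BT2,RC}, and related bounds are known for the relaxation method for inequalities~\cite{AH}. G\"unt\"urk and Thao~\cite{GT} proved that orbits of projections onto finitely many linear hyperplanes, and onto more general subspaces, have uniformly bounded length. These boundedness theorems are the closest earlier work. We know of no published result that determines how their constants grow with the dimension for well-conditioned or random hyperplanes.

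Our first result bounds the noise term by the smaller of two quantities. One is proportional to $\sqrt{\tau/(1+\gamma)}$, and the other is the reciprocal of a volume, up to a factor $2\sqrt N$ (Theorem~\ref{thm:upper}). The main contribution is a lower bound for square Gaussian libraries, and for Gaussian perturbations of any square matrix of bounded norm (Theorem~\ref{thm:random}). For these libraries the exponent $1/2$ cannot be lowered, and the gain over all schedules is $e^{\Theta(N)}$. The schedules used halve the noiseless error in every window, so the lower bound does not rest on a contraction factor close to one. Finally, we find the largest exponential rate allowed by a condition number $\kappa$, up to an absolute factor for every $\kappa>1$ and with the exact constant as $\kappa\to1$ (Theorem~\ref{thm:rate}).

\section{The Estimator and Its Noise Gain}

For $\gamma>0$, the OSE of~\cite{CDCB} with unit weight is
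\begin{equation}
\hat\bx(t)=\arg\min_\bw\ \big(y(t)-\ba_{j(t)}^\top\bw\big)^2+\gamma\|\bw-\hat\bx(t-1)\|^2 .
\label{eq:ose}
\end{equation}
Put $\omega:=1/(1+\gamma)$ and $\bLambda(t):=\bI-\omega\ba_{j(t)}\ba_{j(t)}^\top$. The drift $\bdelta(t):=\bx(t)-\bx(t-1)$ is assumed to satisfy $\|\bdelta(t)\|\le\Delta_x$. The error $\bxi:=\hat\bx-\bx$ obeys
\begin{equation}
\bxi(t)=\bLambda(t)\big(\bxi(t-1)-\bdelta(t)\big)+\omega\, n(t)\,\ba_{j(t)} .
\label{eq:err}
\end{equation}
The contraction factor of a schedule over windows of length $\tau$ is
\begin{equation}
\psi:=\sup_{t\ge1}\|\bLambda(t+\tau-1)\cdots\bLambda(t)\| .
\label{eq:psi}
\end{equation}
When $\psi<1$, the proof of \cite[Theorem~1]{CDCB} gives
\begin{equation}
\limsup_{t\to\infty}\|\bxi(t)\|\le\frac{\tau}{1-\psi}\Big(\Delta_x+\frac{\Delta_n}{\gamma}\Big).
\label{eq:old}
\end{equation}

\begin{remark}
For unit sensors, \cite[Proposition~1]{CDCB} asserts that $\psi\le\gamma/(1+\gamma)$ whenever each window determines the state. This is not true in general. Let two sensors in the plane, at angle $\phi$, alternate with constant noises $\Delta_n$ and $-\Delta_n$. Their readings are consistent with a point at distance $\Delta_n/\sin(\phi/2)$ from a constant state, and the OSE converges to that point. By \eqref{eq:old}, $\psi\to1$ as $\phi\to0$. We therefore use the actual factor \eqref{eq:psi} throughout.
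\end{remark}

To isolate the noise, let the state be constant, $\bxi(0)=\0$, and $\Delta_n=1$. Define
\begin{align*}
G(\bA)&:=\sup\big\{\|\bxi(t)\|:\ \text{all $t$, all schedules, all noises}\big\},\\
H(\bA,\tau,\gamma)&:=\sup\big\{\textstyle\limsup_{t}\|\bxi(t)\|:\ \text{all schedules with $\psi\le\frac12$, all noises}\big\}.
\end{align*}
Clearly $H\le G$. Write
\[
R_{j,n}(\bxi):=\bxi+(n-\ba_j^\top\bxi)\,\ba_j
\]
for the projection onto the hyperplane $\ba_j^\top\bxi=n$. The next lemma identifies $G$ with the constants studied in~\cite{Meshulam} and~\cite{GT}.

\begin{lemma}
\label{lem:G}
The gain $G(\bA)$ does not depend on $\gamma$. It is the supremum of the norms reached from $\0$ by the projections $R_{j,\pm1}$. It is also the supremum of the lengths of the orbits of unit vectors under the projections $R_{j,0}$.
\end{lemma}

\begin{IEEEproof}
An OSE step is a convex combination of the affine maps $R_{j,1}$, $R_{j,-1}$, and the identity. Hence every $\bxi(t)$ is a convex combination of points reached by projections. Conversely, repeating a step with constant noise $n$ converges to $R_{j,n}$. This proves the first two claims.

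Now let $\bxi$ be reached by $R_{j(1),n(1)},\dots,R_{j(T),n(T)}$. For a unit vector $\bz_T$, define $\bz_{t-1}=R_{j(t),0}(\bz_t)$. Then $\bz_T^\top\bxi=\sum_t n(t)\,\ba_{j(t)}^\top\bz_t$. The maximum over the signs $n(t)$ is $\sum_t\|\bz_t-\bz_{t-1}\|$.
\end{IEEEproof}

\section{Limits of the Estimator's Performance}

The proofs for this section are collected in the Appendix.

\paragraph{Bounded Noise, Arbitrary Libraries}
Let $v$ be the minimum of $\det(\bA_\cS\bA_\cS^\top)^{1/2}$ over the linearly independent subfamilies $\cS$ of the library. If $\bA$ is square and invertible, then $v=|\det\bA|$.

\begin{theorem}
\label{thm:upper}
Consider any finite library of unit sensors and any $\gamma>0$. If the state is constant, then for every schedule and every $t$,
\begin{equation}
\|\bxi(t)\|^2\le\|\bxi(0)\|^2+\frac{4N}{v^2}\,\Delta_n^2 .
\label{eq:vol}
\end{equation}
This also holds if several sensors report at once and their squared residuals enter \eqref{eq:ose} with arbitrary positive weights. For a drifting state, one report per step, and $\psi<1$,
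\begin{equation}
\limsup_{t\to\infty}\|\bxi(t)\|\le\frac{\tau\Delta_x}{1-\psi}
+\Delta_n\min\bigg\{\frac1{1-\psi}\sqrt{\frac{\tau}{1+\gamma}},\ \frac{2\sqrt N}{v}\bigg\}.
\label{eq:new}
\end{equation}
\end{theorem}

The noise term in \eqref{eq:new} stays bounded as $\gamma\to0$ and as $\tau\to\infty$. However, $v$ is a product of singular values, and it can be exponentially small for a well-conditioned library. The remaining results show that this reflects the behavior of the estimator.

\paragraph{Bounded Noise, Random Libraries}
We first give a deterministic condition under which noise can be amplified in stages.

\begin{assumption}
\label{ass:layers}
The matrix $\bA$ is $N\times N$, with $\cond\bA\le N^2$ and $\|\bA\|^2\le\beta$. There are disjoint index sets $\cT_0,\cT_1,\dots,\cT_m$, with $|\cT_\ell|=b$ for $\ell\ge1$ and $1\le mb\le N/4$, and constants $\sigma,\alpha>0$, such that:
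\begin{enumerate}
\item the rows indexed by $\cT_0\cup\dots\cup\cT_m$ form a matrix whose singular values are at least $\sigma$;
\item for all $1\le\ell<m$, $j\in\cT_{\ell+1}$, and $\bz\in\cF_{\cT_\ell}$,
\begin{equation}
\sum_{i\in\cT_0}|\ba_i^\top\ba_j|\,|\ba_i^\top\bz|\ \ge\ \alpha\|\bz\| .
\label{eq:mix}
\end{equation}
\end{enumerate}
\end{assumption}

The absolute values in \eqref{eq:mix} are the key. An error $\bz$ may be almost orthogonal to $\ba_j$. If only those sensors of $\cT_0$ report for which $(\ba_i^\top\ba_j)(\ba_i^\top\bz)$ has a given sign, a fixed fraction of $\bz$ is turned toward $\ba_j$. A report from $j$ then stores this fraction in a direction that the earlier sensors cannot erase. Doing so for $b$ sensors multiplies the error by a constant times $\sqrt b$, and the duration by a constant times $b$. The same set $\cT_0$ serves every stage.

\begin{proposition}
\label{prop:pump}
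Let Assumption~\ref{ass:layers} hold, put $\theta:=\sigma^2\alpha^2/(32\beta^{5/2})$, and suppose $\theta\sqrt b\ge1$. For all $\gamma>0$, $1\le\ell\le m$, and $\tau\ge8(5b)^{\ell-1}N^6(1+\gamma)$,
\[
H(\bA,\tau,\gamma)\ge\tfrac13(\theta\sqrt b)^{\ell-1}.
\]
A periodic schedule and a periodic noise achieve this bound.
\end{proposition}

\begin{theorem}
\label{thm:random}
Fix $\varepsilon\in(0,1]$ and $\eta\in(0,\frac12)$. There is $c=c(\varepsilon,\eta)>0$ with the following property. Let $\bar\bA$ be any $N\times N$ matrix with $\|\bar\bA\|\le1$, and let $\bW$ have independent standard normal entries. Let $\bA$ be obtained by normalizing the rows of $\bar\bA+\varepsilon\bW/\sqrt N$. Then, with probability tending to one as $N\to\infty$, uniformly in $\bar\bA$, we have $\cond\bA\le N^2$ and
\begin{equation}
c\min\bigg\{\Big(\frac{\tau}{N^6(1+\gamma)}\Big)^{\frac12-\eta},\ e^{cN}\bigg\}
\le H(\bA,\tau,\gamma)\le
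\min\bigg\{2\Big(\frac{\tau}{1+\gamma}\Big)^{\frac12},\ \Big(\frac{100}{\varepsilon}\Big)^{N}\bigg\}
\label{eq:main}
\end{equation}
simultaneously for all $\gamma>0$ and $\tau\ge8N^6(1+\gamma)$. On the same event, $c\,e^{cN}\le G(\bA)\le(100/\varepsilon)^N$.
\end{theorem}

The choice $\bar\bA=\0$ gives independent, uniformly distributed sensors. The choice $\bar\bA=\bI$ gives one sensor per state coordinate, each with a small random calibration error. In neither case can a bound polynomial in $N$ grow with $\tau$ at a fixed exponent below $1/2$. Our constant $c$ is very small, so the theorem is an asymptotic statement.

\begin{remark}
The data themselves determine the state well. For a constant state, keep the latest reading of each sensor and solve the square system. Once all sensors have reported, the error is at most $\sqrt N\|\bA^{-1}\|\Delta_n\le N^{5/2}\Delta_n$ under every schedule. The exponential loss is due to the recursion \eqref{eq:ose}.
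\end{remark}

\paragraph{Bounded Noise, Prescribed Condition Number}
For triangular libraries there is a more precise lower bound.

\begin{proposition}
\label{prop:box}
Let $\bA$ be lower triangular, with unit rows and positive diagonal. Define
\begin{equation}
\rho_j:=\frac1{A_{jj}}\Big(1+\sum_{i<j}|A_{ji}|\,\rho_i\Big).
\label{eq:rho}
\end{equation}
Then $G(\bA)^2\ge\sum_j\rho_j^2$.
\end{proposition}

Recursion \eqref{eq:rho} inverts the comparison matrix of $\bA$, which is familiar from rounding-error analysis~\cite[Ch.~8]{Higham}. Entrywise absolute values also govern relaxation with outdated iterates~\cite{CM}. Here they arise although every update uses the current estimate.

\begin{remark}
For $N\ge2$, take the sensors $\be_1,\dots,\be_{N-1}$ and $\cos\phi\,(\be_1+\dots+\be_{N-1})/\sqrt{N-1}+\sin\phi\,\be_N$. Then $v=\sin\phi$ and $\sum_j\rho_j^2\ge N/v^2$. Thus the bound $G\le2\sqrt N/v$ is optimal within a factor of two for every $N\ge2$ and $v\in(0,1]$.
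\end{remark}

Let $G_N(\kappa)$ be the supremum of $G(\bA)$ over $N\times N$ matrices with unit rows and $\cond\bA\le\kappa$.

\begin{theorem}
\label{thm:rate}
For all $N$ and all $\kappa>1$,
\begin{equation}
G_N(\kappa)\le2\sqrt N\exp\Big(N\min\Big\{\frac{(\kappa^2-1)^2}{16},\ \log\kappa\Big\}\Big).
\label{eq:kappa}
\end{equation}
The lower and upper limits of $N^{-1}\log G_N(\kappa)$ as $N\to\infty$ lie between two positive absolute multiples of $\min\{(\kappa-1)^2,\log\kappa\}$. As $\kappa\to1$, both limits equal
\[
(1+o(1))\,\frac{(\kappa-1)^2}{4}.
\]
\end{theorem}

Hence the volume bound gives the correct leading exponential rate even among nearly orthonormal libraries. By Lemma~\ref{lem:G}, the estimates of $G$ in Theorems~\ref{thm:upper}--\ref{thm:rate} apply equally to the longest orbit of projections onto the hyperplanes $\ba_j^\top\bxi=0$.

\paragraph{Stochastic Noise}
Independent noise is not amplified under a schedule fixed in advance. With event-triggered reports, essentially the whole gain $G$ returns.

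\begin{proposition}
\label{prop:stoch}
Let the state be constant, let $\bxi(0)=\0$, and let the $n(t)$ be independent uniform signs. Every deterministic schedule satisfies $\mathbb E\|\bxi(t)\|^2\le N/(1+\gamma)$. There is a rule that chooses $j(t)$ from the past readings alone and gives $\liminf_t\mathbb E\|\bxi(t)\|^2\ge G(\bA)^2-2$.
\end{proposition}

\section{Conclusion}

For unit scalar sensors and a contraction factor of at most $1/2$, the factor $\tau/\gamma$ in the noise term of the OSE can be replaced by $\sqrt{\tau/(1+\gamma)}$. The noise gain is also capped by $2\sqrt N/v$. For typical square libraries in high dimension, neither the exponent $1/2$ nor the exponential size of the cap can be improved. We have not determined the exact exponential rate for Gaussian libraries, or the exact worst-case rate at a fixed $\kappa>1$. The factor $N^6$ in \eqref{eq:main} has not been optimized, and no optimality is claimed for the drift term in \eqref{eq:new}.

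\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
By scaling, take $\Delta_n=1$. Call a subspace a \emph{flat} if it is spanned by sensors. Set $\Gamma_{\{\0\}}:=0$ and, by induction on the dimension,
\begin{equation}
\Gamma_\cF:=\max\bigg\{\Gamma_\cE+\frac{(1+\cos\phi\,\sqrt{\Gamma_\cE})^2}{\sin^2\phi}\bigg\}.
\label{eq:Gamma}
\end{equation}
The maximum is over flats $\cE$ and sensors $\ba\notin\cE$ with $\cE+\R\ba=\cF$, and $\phi\in(0,\pi/2]$ is defined by $\cos\phi=\|\bP_\cE\ba\|$. Consider
\[
V(\bxi):=\max_{\cF}\big\{\Gamma_\cF+\dist(\bxi,\cF)^2\big\}.
\]
This function is convex, and $\|\bxi\|^2\le V(\bxi)\le\|\bxi\|^2+\max_\cF\Gamma_\cF$.

\emph{Projections do not increase $V$.} Let $\bxi'=R_{j,n}(\bxi)$ with $|n|\le1$, and let $\cF$ attain $V(\bxi')$. If $\ba_j\in\cF$, then $\bxi$ and $\bxi'$ have the same distance from $\cF$, so $V(\bxi')\le V(\bxi)$.

Otherwise, write $\ba_j=\bP_\cF\ba_j+\sin\phi\,\bq$ with a unit vector $\bq\perp\cF$, and let $\cF'=\cF+\R\ba_j$. Comparing $\cF$ with the flat $\{\0\}$ gives $\|\bP_\cF\bxi'\|^2\le\Gamma_\cF$. Since $\ba_j^\top\bxi'=n$, it follows that $\sin\phi\,|\bq^\top\bxi'|\le1+\cos\phi\sqrt{\Gamma_\cF}$. By \eqref{eq:Gamma},
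\[
V(\bxi')=\Gamma_\cF+(\bq^\top\bxi')^2+\dist(\bxi',\cF')^2\le\Gamma_{\cF'}+\dist(\bxi,\cF')^2\le V(\bxi).
\]

\emph{OSE steps do not increase $V$.} For a constant state and any weighted set of reports, the optimality condition of the proximal problem is
\[
\Big(1+\sum_j\mu_j\Big)\bxi(t)=\bxi(t-1)+\sum_j\mu_jR_{j,n_j}(\bxi(t)),
\]
where $\mu_j$ is the weight of report $j$ divided by $\gamma$. Convexity gives $(1+\sum\mu_j)V(\bxi(t))\le V(\bxi(t-1))+\sum\mu_jV(\bxi(t))$. Hence $V(\bxi(t))\le V(\bxi(t-1))$.

\emph{Size of $\Gamma_\cF$.} Follow a maximizing chain in \eqref{eq:Gamma}, with angles $\phi_1,\dots,\phi_r$ and values $\Gamma_0=0,\Gamma_1,\dots,\Gamma_r$, where $r\le N$. The recursion can be rewritten as
\[
\Gamma_i\sin^2\phi_i=\big(\sqrt{\Gamma_{i-1}}+\cos\phi_i\big)^2+\sin^2\phi_i .
\]
Put $v_i=\prod_{l\le i}\sin\phi_l$, $g_i=v_i\sqrt{\Gamma_i}$, and $d_i=v_{i-1}\cos\phi_i$. Then $g_i^2\le(g_{i-1}+d_i)^2+1$, and induction gives $g_i\le\sqrt i+\sum_{l\le i}d_l$. Since $\sum_{l\le r}d_l^2=1-v_r^2\le1$, we obtain $g_r\le2\sqrt r$. The number $v_r$ is the volume spanned by the sensors of the chain, so $v_r\ge v$. Thus $\Gamma_\cF\le4N/v^2$, which proves \eqref{eq:vol}.

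\emph{Proof of \eqref{eq:new}.} By linearity, split $\bxi$ into the response to $\bxi(0)$ and the drift, and the response to the noise from zero. The first part satisfies $\|\bxi(t+\tau)\|\le\psi\|\bxi(t)\|+\tau\Delta_x$. The second is at most $2\sqrt N/v$ by \eqref{eq:vol}.

A step without drift changes only the component $s=\ba_j^\top\bxi$, replacing it by $(1-\omega)s+\omega n$. The square of this number is at most $s^2+\omega$. The noise of one window therefore contributes at most $\sqrt{\omega\tau}$, and the second part satisfies $\|\bxi(t+\tau)\|\le\psi\|\bxi(t)\|+\sqrt{\omega\tau}$. Iterating the two recursions gives \eqref{eq:new}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:pump}]
We amplify the error with idealized operations and then simulate them by OSE steps. A \emph{move} on an index set $\cJ$ is one of the maps
\[
R_{j,n}\quad(j\in\cJ,\ |n|\le1),\qquad\qquad
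(\bI+\mu\bA_\cS^\top\bA_\cS)^{-1}\quad(\cS\subseteq\cJ,\ 0\le\mu\le\infty),
\]
where $\mu=\infty$ means $\bI-\bP_{\cF_\cS}$. A \emph{program of cost $k$} on $\cJ$ is a convex combination of compositions of at most $k$ such moves. It is an affine map $\bxi\mapsto\bPhi\bxi+\bw$, and we call $\bw$ its \emph{output}.

Composing programs gives a program and adds their costs. Negating all noises negates $\bw$ and preserves $\bPhi$. Moreover, $\bw\in\cF_\cJ$, and $\bPhi$ fixes every vector orthogonal to $\cF_\cJ$.

Let $\cJ_\ell=\cT_0\cup\dots\cup\cT_\ell$. We claim that some program on $\cJ_\ell$ of cost $k_\ell=(5b)^{\ell-1}$ has an output
\begin{equation}
\bz_\ell\in\cF_{\cT_\ell}\qquad\text{with}\qquad\|\bz_\ell\|\ge(\theta\sqrt b)^{\ell-1}.
\label{eq:claim}
\end{equation}
For $\ell=1$, use $R_{j,1}$ with any $j\in\cT_1$. Steps 1--3 pass from $\ell$ to $\ell+1$.

\emph{Step 1: turning the error toward one sensor.} Fix $j\in\cT_{\ell+1}$. Let
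\[
\cS_\pm=\{i\in\cT_0:\ \pm(\ba_i^\top\ba_j)(\ba_i^\top\bz_\ell)>0\},\qquad
\bB_\pm=\bA_{\cS_\pm}^\top\bA_{\cS_\pm},\qquad \mu=\frac{\alpha}{4\beta^2}.
\]
The vector
\[
\bw_j:=\tfrac12(\bI+\mu\bB_-)^{-1}\bz_\ell+\tfrac12(\bI+\mu\bB_+)^{-1}(-\bz_\ell)
\]
is the output of a program on $\cJ_\ell$ of cost $k_\ell+1$. We have $\|(\bI+\mu\bB_\pm)^{-1}-\bI+\mu\bB_\pm\|\le\mu^2\beta^2$. Also, $\ba_j^\top(\bB_+-\bB_-)\bz_\ell$ is the left side of \eqref{eq:mix}. Hence
\begin{equation}
\ba_j^\top\bw_j\ge\Big(\frac{\mu\alpha}2-\mu^2\beta^2\Big)\|\bz_\ell\|=\frac{\alpha^2}{16\beta^2}\|\bz_\ell\|.
\label{eq:focus}
\end{equation}

\emph{Step 2: storing $b$ contributions.} Put $\bPi=\bI-\bP_{\cF_{\cJ_\ell}}$ and $\tilde\ba_j=\bPi\ba_j$, and choose signs $s_j$. For each $j\in\cT_{\ell+1}$ in turn, run the program with output $s_j\bw_j$, then $R_{j,0}$, then $\bPi$. An input $\bxi\perp\cF_{\cJ_\ell}$ is sent to
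\[
\bPi(\bI-\ba_j\ba_j^\top)(\bxi+s_j\bw_j)=(\bI-\tilde\ba_j\tilde\ba_j^\top)\bxi-s_j(\ba_j^\top\bw_j)\tilde\ba_j ,
\]
which is again orthogonal to $\cF_{\cJ_\ell}$. The output of the whole sequence is therefore $\bp=\sum_js_j\bp_j$, where the $\bp_j$ do not depend on the signs.

Each $\bp_j$ is a combination of the sensors in $\cJ_{\ell+1}$ in which $\ba_j$ has coefficient $-\ba_j^\top\bw_j$. Hence $\|\bp_j\|\ge\sigma\,\ba_j^\top\bw_j$. The average of $\|\bp\|^2$ over all signs is $\sum_j\|\bp_j\|^2$. By \eqref{eq:focus}, some choice of signs gives
\[
\|\bp\|\ge\frac{\sigma\alpha^2\sqrt b}{16\beta^2}\,\|\bz_\ell\| .
\]

\emph{Step 3: returning to the span of one layer.} Let $\bP$ be the projector onto $\cF_{\cT_{\ell+1}}$. The vector
\[
\bz_{\ell+1}:=\tfrac12\bP\bp=\tfrac12\bp+\tfrac12(\bI-\bP)(-\bp)
\]
is the output of a program of cost $b(k_\ell+3)+1\le5bk_\ell$. Since $\bp\in\cF_{\cJ_{\ell+1}}$ and $\bp\perp\cF_{\cJ_\ell}$,
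\[
\sigma\|\bp\|\le\|\bA_{\cJ_{\ell+1}}\bp\|=\|\bA_{\cT_{\ell+1}}\bp\|\le\sqrt\beta\,\|\bP\bp\| .
\]
Thus $\|\bz_{\ell+1}\|\ge\theta\sqrt b\,\|\bz_\ell\|$, which proves \eqref{eq:claim}.

\emph{Step 4: simulation by the OSE.} Let $D=\lceil N^6/\omega\rceil$. We show that every move can be approximated, within $e^{-N}(1+\|\bxi\|)$ at each point $\bxi$, by a convex combination of OSE runs of at most $D$ steps. For $R_{j,n}$, repeat the same report $D$ times.

For the second kind of move, let $\bM=\bI-(\omega/N)\bA_\cS^\top\bA_\cS$. This is a convex combination of noiseless OSE steps and the identity. The nonzero eigenvalues of $\bA_\cS^\top\bA_\cS$ lie in $[N^{-4},N]$, because $\cond\bA\le N^2$ and the rows have unit norm. Hence $\|\bM^i-\bM^D\|\le e^{-N}$ for all $i\ge D$. Choosing $r\in[0,1)$ with $\mu=r\omega/((1-r)N)$ gives
\[
(\bI+\mu\bA_\cS^\top\bA_\cS)^{-1}=\sum_{i\ge0}(1-r)r^i\,\bM^i .
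\]
Replace $\bM^i$ by $\bM^{\min\{i,D\}}$ in this sum. For $\mu=\infty$, use $\bM^D$.

Put $k=k_\ell$. By convexity, a single composition of at most $k$ moves has an output of norm at least $\|\bz_\ell\|$. Starting from $\0$, its state has norm at most $i-1$ before the $i$-th move. The approximating maps are nonexpansive, so substituting them changes the output by at most $k^2e^{-N}$. Since $k\le5^{bm}\le5^{N/4}$ and $N\ge4$, this is at most $(\sqrt5/e)^N\le\frac12$. By convexity again, an actual OSE run of at most $kD$ steps leads from $\0$ to a vector $\bw$ with
\[
\|\bw\|\ge\tfrac12(\theta\sqrt b)^{\ell-1}.
\]

\emph{Step 5: enforcing contraction.} We use the randomized Kaczmarz estimate of~\cite{SV}. A noiseless step lowers $\|\bxi\|^2$ by at least $\omega(\ba_j^\top\bxi)^2$. For a uniformly random $j$, the expected decrease is at least $\omega N^{-5}\|\bxi\|^2$. A product of $D$ independent steps thus has expected squared Frobenius norm at most $Ne^{-N}\le\frac14$. Some fixed sequence of $D$ noiseless steps therefore has norm at most $\frac12$.

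Let one period consist of that sequence followed by the run from Step~4. Two periods take at most $4kD\le8kN^6(1+\gamma)\le\tau$ steps. Every window then contains the contracting sequence, so $\psi\le\frac12$. The period map is $\bxi\mapsto\bPhi\bxi+\bw$ with $\|\bPhi\|\le\frac12$. Its iterates converge to a fixed point of norm at least $\frac23\|\bw\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
Let $\bU=\bar\bA+\varepsilon\bW/\sqrt N$, with rows $\bu_j^\top$. We use four standard facts.
\begin{itemize}
\item $\Pr(\|\bW\|>3\sqrt N)\le e^{-N/2}$~\cite{DS}.
\item $\Pr(\|\bU^{-1}\|\ge s)\le2.35N/(\varepsilon s)$ for every $\bar\bA$ and $s>0$~\cite{SST}.
\item For $r\le1$, the unit sphere of $\R^k$ has an $r$-net of at most $(3/r)^k$ points.
\item If $\mathbf g$ is Gaussian in $\R^k$, with any mean and covariance $(\varepsilon^2/N)\bI$, then
\begin{equation}
\Pr\big(\|\mathbf g\|\le\zeta\varepsilon\sqrt{k/N}\big)\le(\sqrt e\,\zeta)^k .
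\label{eq:ball}
\end{equation}
\end{itemize}
The last fact follows by multiplying the maximal density by the volume of the ball, since the unit ball has volume at most $(2\pi e/k)^{k/2}$. Each event below has probability tending to one, uniformly in $\bar\bA$.

\emph{Norm and condition number.} We have $\|\bU\|\le4$ and $\|\bU^{-1}\|\le N^{3/2}$. By \eqref{eq:ball} with $\zeta=\frac12$, also $\varepsilon/2\le\|\bu_j\|\le4$ for all $j$. Hence $\|\bA\|^2\le\beta:=64/\varepsilon^2$, and $\cond\bA\le32N^{3/2}/\varepsilon\le N^2$ for large $N$.

\emph{The constant $\sigma$.} Let $N_0=\lfloor N/4\rfloor$, $\cJ=\{1,\dots,2N_0\}$, and $\zeta=\varepsilon/100$. Apply \eqref{eq:ball} to $\bU_\cJ^\top\bw$ for each $\bw$ in a $(\zeta\varepsilon/8)$-net of the unit sphere of $\R^{2N_0}$. All these vectors have norm above $\zeta\varepsilon$, except with probability at most
\[
\Big(\frac{24}{\zeta\varepsilon}\Big)^{N/2}(\sqrt e\,\zeta)^N=\Big(\frac{24e}{100}\Big)^{N/2}.
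\]
As $\|\bU\|\le4$, the singular values of $\bU_\cJ$ are at least $\zeta\varepsilon/2$. Those of $\bA_\cJ$ are then at least $\sigma:=\varepsilon^2/800$.

\emph{The constant $\alpha$.} Set $\alpha:=\varepsilon^2/5120$, so that $\theta$ depends only on $\varepsilon$. Fix an integer $b=b(\varepsilon,\eta)$ with
\begin{equation}
\theta\sqrt b\ge(5b)^{\frac12-\eta}.
\label{eq:b}
\end{equation}
Let $\cT_0=\{1,\dots,N_0\}$ and $m=\lfloor N_0/b\rfloor$. Take for $\cT_1,\dots,\cT_m$ consecutive blocks of $b$ indices in $\cJ\setminus\cT_0$.

Condition on the rows outside $\cT_0$. Fix $j\in\cT_{\ell+1}$ and a unit vector $\bz\in\cF_{\cT_\ell}$. For $i\in\cT_0$, each of $\bu_i^\top\ba_j$ and $\bu_i^\top\bz$ is Gaussian with variance $\varepsilon^2/N$. Each has modulus below $\varepsilon/(4\sqrt N)$ with probability less than $\frac15$. Their product thus has modulus at least $\varepsilon^2/(16N)$ with probability at least $\frac35$, independently over $i$. By Hoeffding's inequality this occurs for at least $N_0/2$ indices, except with probability $e^{-N_0/50}$. For large $N$ we then have
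\[
\sum_{i\in\cT_0}|\bu_i^\top\ba_j|\,|\bu_i^\top\bz|\ge\frac{\varepsilon^2}{160}.
\]

Take a union bound over the at most $N$ pairs $(\ell,j)$ and over an $\alpha$-net of the unit sphere of $\cF_{\cT_\ell}$. The size of this net is bounded independently of $N$. When $\|\bU\|\le4$, the sum is $16$-Lipschitz in $\bz$, so it is at least $\varepsilon^2/320$ on the whole sphere. Normalizing the rows divides it by at most $16$. This proves \eqref{eq:mix}, and Assumption~\ref{ass:layers} holds.

\emph{Lower bound.} Given $\gamma$ and $\tau$, let $s=\tau/(8N^6(1+\gamma))\ge1$. Choose the largest $\ell\le m$ with $(5b)^{\ell-1}\le s$. Proposition~\ref{prop:pump} and \eqref{eq:b} give
\[
H(\bA,\tau,\gamma)\ge\tfrac13\min\Big\{\frac{s}{5b},\ (5b)^{m-1}\Big\}^{\frac12-\eta}.
\]
Since $m-1\ge N/(5b)$ for large $N$, this is the lower bound in \eqref{eq:main}. Taking $\tau$ large gives the lower bound on $G$.

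\emph{Upper bound.} Write $|\det\bU|=\prod_jd_j$, where $d_j$ is the distance from $\bu_j$ to the span of the preceding rows. Given those rows, $d_j$ is the norm of a Gaussian vector in dimension $k=N-j+1$. By \eqref{eq:ball}, the variable $X_j=\varepsilon\sqrt{k/(eN)}/d_j$ satisfies $\Pr(X_j\ge s)\le1/s$ conditionally, for $s\ge1$. The conditional mean of $\sqrt{X_j}$ is therefore at most $2$.

Markov's inequality gives $\prod_jX_j\le9^N$, except with probability $(2/3)^N$. Using $N!\ge(N/e)^N$ and $\|\bu_j\|\le4$, we find $v\ge(\varepsilon/(36e))^N$. As $36e<98$, we have $2\sqrt N/v\le(100/\varepsilon)^N$ for large $N$. Theorem~\ref{thm:upper} now gives all the upper bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:box}]
We prove the following by induction on $j$. From any initial error and for any signs $s_1,\dots,s_j$, sensors $1,\dots,j$ can bring $(\xi_1,\dots,\xi_j)$ arbitrarily close to $(s_1\rho_1,\dots,s_j\rho_j)$. By triangularity they leave the other coordinates unchanged. The case $j=0$ is empty.

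By the induction hypothesis, bring each $\xi_i$ with $i<j$ close to $\pm\rho_i$, with the sign for which $A_{ji}\xi_i$ is close to $-s_j|A_{ji}|\rho_i$. Let sensor $j$ report with noise $s_j$. Up to an arbitrarily small error, this acts on the $j$-th coordinate as
\[
\xi_j\mapsto\xi_j+\omega A_{jj}^2(s_j\rho_j-\xi_j).
\]
This is a contraction toward $s_j\rho_j$. Repeat both operations until $\xi_j$ is as close to that value as desired. Then set the first $j-1$ coordinates to their targets. The case $j=N$ proves the proposition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} The eigenvalues $\lambda_i$ of $\bA\bA^\top$ have mean one and lie in $[\lambda,\kappa^2\lambda]$, where $\lambda\le1$ is the smallest. Their variance is at most $\lambda^2(\kappa^2-1)^2/4$. Taylor's theorem gives $-\log\lambda_i\le1-\lambda_i+(\lambda_i-1)^2/(2\lambda^2)$. Summing,
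\[
\log\frac1v=-\frac12\sum_i\log\lambda_i\le\frac{N(\kappa^2-1)^2}{16}.
\]
Also $v\ge\kappa^{-N}$, because $\lambda\ge\kappa^{-2}$. Theorem~\ref{thm:upper} gives \eqref{eq:kappa}.

For the lower bounds, we obtain $\bA$ by normalizing the rows of a lower triangular matrix $\bL$ with unit diagonal. Then \eqref{eq:rho} implies
\begin{equation}
\rho_j\ge1+\sum_{i<j}|L_{ji}|\,\rho_i .
\label{eq:rhoL}
\end{equation}
We want large absolute row sums together with a small condition number. Anticommuting blocks will keep the condition number small, and a change of basis will spread their entries evenly.

\emph{Anticommuting blocks.} Let $p\ge2$, $q=2^p$, $d=p+1$, and $b=2q^2$. Index the coordinates of $\R^b$ by pairs $(y,z)\in\mathbb F_2^d\times\mathbb F_q$. Identify $\mathbb F_q$ additively with $\mathbb F_2^p$, and let $e_k$ be the $k$-th basis vector of $\mathbb F_2^d$. For $1\le k\le d$ define
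\[
\bB_k\be_{(y,z)}=\begin{cases}(-1)^{y_1+\dots+y_{k-1}}\,\be_{(y+e_k,z)},&y_k=1,\\ \0,&y_k=0.\end{cases}
\]
These are the Jordan--Wigner matrices~\cite{JW}, which satisfy
\begin{equation}
\bB_k\bB_l+\bB_l\bB_k=\0,\qquad \bB_k\bB_l^\top+\bB_l^\top\bB_k=\delta_{kl}\bI .
\label{eq:car}
\end{equation}

\emph{Spreading the entries.} We multiply a Walsh matrix by quadratic signs, as in the standard constructions of bent functions and mutually unbiased bases. Let $\pi:\mathbb F_2^d\to\mathbb F_q$ be a linear surjection whose kernel is spanned by $(1,\dots,1)$. Its restriction to each set $\{y:y_k=1\}$ is a bijection. Let $(f_i)_{i\in\mathbb Z}$ run periodically through $\mathbb F_q$. Since $d<q$, we have $f_i\ne f_{i-k}$ for $1\le k\le d$. Let $\bO_i$ be the orthogonal matrix whose entry in row $(y,z)$ and column $(y',z')$ is
\[
b^{-1/2}(-1)^{z\cdot(f_i\pi(y))+y\cdot y'+z\cdot z'} .
\]
Every entry of $\bO_i^\top\bB_k\bO_{i-k}$ has the form
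\[
\frac1b\sum_{y:\,y_k=1}\pm\sum_{z}(-1)^{z\cdot[(f_i+f_{i-k})\pi(y)+g]},
\]
where the sign does not depend on $z$, and $g\in\mathbb F_q$ depends on neither $y$ nor $z$. The bracket vanishes for exactly one $y$. Hence every entry has modulus $q/b$, and every row has absolute sum $q$.

\emph{The library.} Choose $h_1,\dots,h_d\ge0$ with $\sum_kh_k^2=1$. Let $\bT$ be the doubly infinite block matrix whose only nonzero blocks are
\[
\bT_{i,i-k}=h_k\,\bO_i^\top\bB_k\bO_{i-k},\qquad1\le k\le d.
\]
It is orthogonally similar to $\sum_kh_k\,\mathbf S^k\otimes\bB_k$, where $\mathbf S$ is the bilateral shift. By \eqref{eq:car}, $\bT^2=\0$ and $\bT\bT^\top+\bT^\top\bT=\bI$. Therefore $\|\bT\|\le1$ and $\|\bT+\bT^\top\|\le1$. Both bounds pass to the principal submatrix $\bT_N$ on the first $N$ coordinates of blocks $1,2,\dots$.

For $0<\varepsilon<1$, let $\bL=\bI+\varepsilon\bT_N$. The spectrum of $\bL\bL^\top$ lies in $[1-\varepsilon,\,1+\varepsilon+\varepsilon^2]$. The squared row norms of $\bL$ lie in $[1,1+\varepsilon^2]$. Consequently
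\[
(\cond\bA)^2\le\frac{(1+\varepsilon^2)(1+\varepsilon+\varepsilon^2)}{1-\varepsilon}=1+2\varepsilon+O(\varepsilon^2).
\]
As $\kappa\to1$, some $\varepsilon=(1-o(1))(\kappa-1)$ thus gives $\cond\bA\le\kappa$ for all $N$.

\emph{The growth rate.} Let $p$ be the largest integer with $\varepsilon^24^p\sqrt p\le1$, and put $\chi=\varepsilon^2q^2$. Then $1/(4\sqrt{p+1})<\chi\le1/\sqrt p$. Hence $\chi\to0$ and $d\chi\to\infty$ as $\varepsilon\to0$. Fix $\zeta\in(0,1)$, and set
\[
r=\sqrt{1+(1-\zeta)\chi},\qquad Z=\sum_{k=1}^dr^{-2k}=\frac{1-r^{-2d}}{(1-\zeta)\chi},\qquad h_k=\frac{r^{-k}}{\sqrt Z}.
\]
For small $\varepsilon$ we have $r^{-2d}\le\zeta$, so $\chi Z\ge1$.

We claim that $\rho_j\ge r^{i-d}$ for every index $j$ in block $i$. For $i\le d$ this follows from $\rho_j\ge1$. For $i>d$, induction and \eqref{eq:rhoL} give
\[
\rho_j\ge\varepsilon q\sum_{k=1}^dh_k\,r^{i-k-d}=\sqrt{\chi Z}\;r^{i-d}\ge r^{i-d}.
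\]
By Proposition~\ref{prop:box},
\[
\liminf_{N\to\infty}\frac{\log G_N(\kappa)}N\ge\frac{\log r}{b}=\frac{\varepsilon^2}{4}\cdot\frac{\log(1+(1-\zeta)\chi)}{\chi}.
\]
The last factor tends to $1-\zeta$, and $\zeta$ is arbitrary. Together with \eqref{eq:kappa}, this proves the asymptotic formula as $\kappa\to1$.

\emph{Large $\kappa$.} Let
\[
\bL=\Big(\bI+s\sum_{j\text{ even}}\be_j\be_{j-1}^\top\Big)\Big(\bI+s\sum_{j\ge3\text{ odd}}\be_j\be_{j-1}^\top\Big),\qquad s=\kappa^{1/6}-1 .
\]
Each factor and its inverse have norm at most $1+s$, and the row norms of $\bL$ lie in $[1,(1+s)^2]$. Hence $\cond\bA\le(1+s)^6=\kappa$. Since $L_{j,j-1}=s$ for all $j\ge2$, inequality \eqref{eq:rhoL} gives $\rho_N\ge s^{N-1}$. The rate is thus at least $\frac1{12}\log\kappa$ for large $\kappa$.

The remaining values of $\kappa$ form a compact subinterval of $(1,\infty)$. There the rate is bounded below by a positive constant, because $G_N(\kappa)$ is nondecreasing in $\kappa$.
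\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:stoch}]
For a deterministic schedule, the error has mean zero. Its covariance obeys
\[
\bSigma(t)=\bLambda(t)\bSigma(t-1)\bLambda(t)+\omega^2\ba_{j(t)}\ba_{j(t)}^\top .
\]
Since $\omega(1-\omega)^2+\omega^2\le\omega$, induction gives $\bSigma(t)\preceq\omega\bI$. Taking traces proves the first claim.

For the second, Lemma~\ref{lem:G} provides a finite nonempty sequence of projections $R_{j,\pm1}$ that leads from $\0$ to a point of squared norm at least $G(\bA)^2-\frac12$. To imitate $R_{j,1}$, poll sensor $j$ until both of its possible readings have appeared and the last $D$ readings equal the larger one. For $R_{j,-1}$, use the smaller one. Each stage ends almost surely. Started at $\bxi$, it reproduces the projection within $(1-\omega)^D(2+\|\bxi\|)$.

After the last stage, poll the last sensor forever. This leaves the component of the error orthogonal to that sensor unchanged. For exact projections, that component has squared norm at least $G(\bA)^2-\frac32$. For large $D$ it therefore has squared norm at least $G(\bA)^2-2$. Fatou's lemma completes the proof.
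\end{IEEEproof}

\end{document}
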